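\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wk}{\mathbf{P}}
\newcommand{\dict}{\mathcal{D}}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\epsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{The Gumbel Law for Asymptotically Stable Frames:\\
A Short Proof by Resampling One Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholds for denoising in a redundant frame are calibrated by the
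largest magnitude among the frame coefficients of the noise.
Haltmeier and Munk determined its limiting distribution for Gaussian
white noise and asymptotically stable frames, that is, frames with
unit norm elements, uniformly bounded upper frame bounds and few
nearly parallel pairs. The limit is the same Gumbel law as for
independent coefficients. We give a short, self-contained proof of this
theorem by drawing the noise anew in the direction of a single frame
element. The proof needs only the tail of the one-dimensional normal
distribution, a union bound and a one-line recursion. It uses no normal
comparison inequality, no Poisson approximation and no multivariate
tail estimate. Under analogous assumptions, the same argument applies
to blocks of coefficients of a fixed size.
\end{abstract}

\section{Introduction}

Suppose that a signal or image $u_n$ on the grid
$I_n := \{0,\dots,n-1\}^d$ is observed in the form
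\begin{equation*}
  V_n = u_n + \eps_n \in \R^{I_n}\,,
\end{equation*}
where the noise $\eps_n$ has independent $N(0,\sigma^2)$ entries and
$\sigma>0$. A thresholding estimator computes the inner products of
$V_n$ with a family of unit vectors and discards those of small
magnitude. To choose the threshold, one has to know how large these
inner products can be for noise alone.

\subsection{Thresholding in an Orthonormal Basis}

For an orthonormal basis with $N$ elements the noise coefficients are
independent. Set
\begin{equation}\label{eq:T}
  T(z,N) := \sqrt{2\log N}
  + \frac{2z-\log\log N-\log\pi}{2\sqrt{2\log N}}
  \qquad\text{for } z\in\R\,.
\end{equation}
By classical extreme value theory (see \cite{LLR83}), the probability
that no noise coefficient exceeds $\sigma T(z,N)$ in magnitude tends to
$\exp(-e^{-z})$ as $N\to\infty$. This refines the fact that the
universal threshold $\sigma\sqrt{2\log N}$ removes pure noise with
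probability tending to one \cite{Don95}.

\subsection{Thresholding in a Frame: Main Result}

Let $\dict_n=(\phi_\om^n:\om\in\Om_n)$ be a frame of $\R^{I_n}$, that
is, a finite spanning family. Its upper frame bound $b_n$ is the
smallest number with
\begin{equation}\label{eq:frame}
  \sum_{\om\in\Om_n}\abs{\inner{\phi_\om^n}{v}}^2\le b_n\norm{v}^2
  \qquad\text{for all } v\in\R^{I_n}\,.
\end{equation}
The noise coefficients are now dependent in general. Haltmeier and Munk
\cite[Theorem~1.3]{HM14} proved that the Gumbel law persists for the
following class of frames.

\begin{definition}[Asymptotically stable frames \cite{HM14}]
\label{def:stab}
A sequence $(\dict_n)_n$ of frames with unit norm elements is
\emph{asymptotically stable} if it has the following two properties.
\begin{enumerate}[label=(\roman*),topsep=0.2em]
\item\label{it:pairs}
There is $\rho\in(0,1)$ such that the number of pairs $\om\neq\om'$
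with $\abs{\inner{\phi_\om^n}{\phi_{\om'}^n}}\ge\rho$ is
$o\bigl(\abs{\Om_n}/\sqrt{\log\abs{\Om_n}}\bigr)$.
\item
$B:=\sup_n b_n$ is finite.
\end{enumerate}
\end{definition}

The restriction $\om\neq\om'$ is not printed in
\cite[Definition~1.2]{HM14}, but it is clearly intended. The proof there
counts only distinct pairs, and the diagonal alone would violate
Condition~\ref{it:pairs}.

Given $\rho$, we call an index $\om$ \emph{separated} if
$\abs{\inner{\phi_\om^n}{\phi_{\om'}^n}}<\rho$ for all $\om'\neq\om$.
Every other index belongs to one of the pairs counted in
Condition~\ref{it:pairs}. Hence the following statement contains the
theorem of Haltmeier and Munk.

\begin{theorem}[Gumbel law for frame coefficients]\label{thm:main}
Let $\dict_n$ be frames of $\R^{I_n}$ with unit norm elements and
$B:=\sup_n b_n<\infty$. Assume that, for some $\rho\in(0,1)$, all but
$o(\abs{\Om_n})$ indices are separated. If $\eps_n$ has independent
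$N(0,\sigma^2)$ entries, then
\begin{equation}\label{eq:gumbel}
  \lim_{n\to\infty}
  \wk\Bigl\{\max_{\om\in\Om_n}\abs{\inner{\phi_\om^n}{\eps_n}}
  \le\sigma\,T(z,\abs{\Om_n})\Bigr\}=\exp(-e^{-z})
  \qquad\text{for all } z\in\R\,.
\end{equation}
In particular, \eqref{eq:gumbel} holds for every asymptotically stable
sequence of frames.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

Our contribution is the proof. The slightly weaker assumption could also
be reached from \cite{HM14} by discarding the indices that are not
separated.

Limit laws of this kind are usually obtained in one of three ways. The
first is normal comparison, which goes back to Berman \cite{Ber64} and
rests on differentiating a multivariate normal probability with respect
to the covariances. Haltmeier and Munk apply the refined comparison
inequality of Li and Shao \cite{LS02} to the coefficients together with
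their negatives, and then estimate the resulting sum over pairs in three
ranges of correlations. The second way is inclusion--exclusion, which
requires the joint tails of $k$ coordinates for every $k$. Cai, Liu and
Xia \cite[Lemma~6]{CLX14} use it for normal vectors whose correlations
are bounded away from $\pm1$ and have bounded square sums in each row;
see \cite[Theorem~2]{FJLL22} for an extension. The third way is the
Stein--Chen method \cite{AGG89}, combined with a correlation inequality
in \cite{HJ90} and with bivariate tail bounds and Gaussian conditioning
in \cite{CCH15}. The proof below needs none of these tools.

The closest earlier argument that we know is due to Isaev, Rodionov,
Zhang and Zhukovskii \cite{IRZZ21}. Their Theorem~2.1 bounds, by an
elementary induction, the error made in treating a family of events as
independent. The bound consists of a mixing coefficient for the weakly
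dependent events and two clustering terms for the strongly dependent
ones. Their Lemma~2.3 controls the mixing coefficient by passing to
nearby variables that are independent of a given coordinate, although
for normal vectors they verify their conditions with Berman's
inequality. Our recursion \eqref{eq:recursion} is the simplest case of
their induction, and Lemma~\ref{lem:main} shares the idea of their
Lemma~2.3. The simplification is that a single resampling treats weakly
and strongly correlated coefficients at once. The dependency graph, the
clustering terms and all bivariate estimates then disappear.

The resampling itself is ordinary Gaussian regression. Related couplings
are used for high maxima of smooth fields in \cite{BH26}, and for passing
from the law of a maximum to the process of extremes in
\cite[Section~17]{SB26}. Counting the correlations above a logarithmic
cutoff by means of their square sum is also a known step; see
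\cite[Remark~1]{FJLL22}.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the notation and records three properties
of the normal tail. Section~\ref{sec:evd} contains the resampling lemma
and the proof of Theorem~\ref{thm:main}. Section~\ref{sec:examples},
which is not needed for that proof, discusses repeated frame elements and
blocks of coefficients.

\section{Frame Coefficients and Normal Tails}
\label{sec:prelim}

By scaling we may assume $\sigma=1$. We fix $z\in\R$, mostly suppress the
index $n$, and identify $\Om_n$ with $\{1,\dots,N\}$. Since a frame
spans $\R^{I_n}$, we have $N\ge n^d\to\infty$. All limits refer to
$n\to\infty$, and $n$ is taken so large that $T:=T(z,N)$ is positive.
The noise coefficients
\begin{equation*}
  X_j:=\inner{\phi_j}{\eps}\,,\qquad j=1,\dots,N\,,
\end{equation*}
are standard normal. We denote their common two-sided tail by
$q(t):=\wk\{\abs{X_j}>t\}$.

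\begin{lemma}[Normal tail]\label{lem:tail}\mbox{}
\begin{enumerate}[label=(\alph*),topsep=0.2em]
\item\label{it:a} $Nq(T)\to e^{-z}$.
\item\label{it:b} $q(T+h)/q(T)\sim e^{-Th-h^2/2}$ for every bounded
sequence $h=h_n$.
\item\label{it:c} $T^6q(\gamma T)\to0$ for every fixed $\gamma>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
L'H\^opital's rule gives the familiar relation
$q(t)\sim\sqrt{2/\pi}\;t^{-1}e^{-t^2/2}$ as $t\to\infty$, which implies
\ref{it:b} and \ref{it:c}. Squaring \eqref{eq:T} shows that
$e^{-T^2/2}\sim e^{-z}\sqrt{\pi\log N}/N$. Together with
$T\sim\sqrt{2\log N}$ this gives \ref{it:a}.
\end{proof}

\section{Extreme Value Analysis by Resampling}
\label{sec:evd}

Throughout this section the assumptions of Theorem~\ref{thm:main} are in
force. For $i=1,\dots,N$ define the events
\begin{equation*}
  A_i:=\{\abs{X_i}>T\}\,,\qquad
  E_i:=\{\abs{X_j}\le T\text{ for all } j\le i\}\,,
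\end{equation*}
and let $E_0$ be the sure event. We have to find the limit of
$\wk(E_N)$. For independent coefficients, the differences
\begin{equation*}
  \Delta_i:=\wk(E_{i-1})-\wk(E_{i-1}\mid A_i)
\end{equation*}
would vanish. We show that they are small whenever $i$ is separated.

\subsection{Resampling One Coefficient}

\begin{lemma}[Influence of one exceedance]\label{lem:main}
There is a sequence $\delta_n\to0$ such that $\abs{\Delta_i}\le\delta_n$
for all separated indices $i$.
\end{lemma}

\begin{proof}
Fix a constant $c$ with $1<c<1/\rho$. Let $i$ be separated and write
$\kappa_j:=\abs{\inner{\phi_j}{\phi_i}}$. Take a standard normal variable
$Y$ independent of $\eps$, and put
\begin{equation*}
  \eps':=(\eps-X_i\phi_i)+Y\phi_i\,,\qquad
  X_j':=\inner{\phi_j}{\eps'}\,.
\end{equation*}
The orthogonal components $\eps-X_i\phi_i$ and $X_i\phi_i$ of the white
noise are independent. Hence $\eps'$ has the same law as $\eps$ and is
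independent of $A_i$. Defining $E_{i-1}'$ like $E_{i-1}$, with $X_j'$ in
place of $X_j$, we therefore have
\begin{equation*}
  \Delta_i=\wk(E_{i-1}'\mid A_i)-\wk(E_{i-1}\mid A_i)\,.
\end{equation*}
If exactly one of $E_{i-1}'$ and $E_{i-1}$ occurs, then $T$ lies between
$\abs{X_j}$ and $\abs{X_j'}$ for some $j<i$, and so
\begin{equation}\label{eq:cross}
  \bigl\lvert\abs{X_j'}-T\bigr\rvert
  \le\abs{X_j'-X_j}\le\kappa_j\,\abs{Y-X_i}\,.
\end{equation}
Given $A_i$, each $X_j'$ is still standard normal. For $r\ge0$, the
conditional probability that $\abs{X_j'}$ is within $cTr$ of $T$ is thus
\begin{equation*}
  w(r):=q(T-cTr)-q(T+cTr)\,,
\end{equation*}
which increases with $r$. By \eqref{eq:cross} and the union bound,
\begin{equation}\label{eq:union}
  \abs{\Delta_i}\le
  \wk\bigl\{\abs{Y-X_i}>cT\bigm| A_i\bigr\}+\sum_{j<i}w(\kappa_j)\,.
\end{equation}
It remains to bound the two terms independently of $i$.

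\begin{itemize}[topsep=0.2em]
\item
If $\abs{Y-X_i}>cT$, then $\abs{X_i}>T+1$ or $\abs{Y}>(c-1)T-1$. So the
first term is at most
\begin{equation*}
  q(T+1)/q(T)+q\bigl((c-1)T-1\bigr)\,.
\end{equation*}
This tends to zero by Lemma~\ref{lem:tail}\,\ref{it:b} and because $c>1$.

\item
Taking $v=\phi_i$ in \eqref{eq:frame} gives $\sum_j\kappa_j^2\le B$, so
at most $BT^6$ of the $\kappa_j$ exceed $T^{-3}$. Since $\kappa_j<\rho$
for $j<i$, the second term is at most
\begin{equation*}
  Nw(T^{-3})+BT^6w(\rho)
  \le\bigl(Nq(T-cT^{-2})-Nq(T+cT^{-2})\bigr)
  +BT^6q\bigl((1-c\rho)T\bigr)\,.
\end{equation*}
Both $Nq(T-cT^{-2})$ and $Nq(T+cT^{-2})$ tend to $e^{-z}$ by
Lemma~\ref{lem:tail}\,\ref{it:a} and~\ref{it:b}. The last summand tends
to zero by Lemma~\ref{lem:tail}\,\ref{it:c}, because $c\rho<1$.
\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

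Write $p:=q(T)=\wk(A_i)$. Since $E_i=E_{i-1}\setminus A_i$, we have
\begin{equation}\label{eq:recursion}
  \wk(E_i)=\wk(E_{i-1})-p\,\wk(E_{i-1}\mid A_i)
  =(1-p)\,\wk(E_{i-1})+p\,\Delta_i\,.
\end{equation}
We iterate this identity from $\wk(E_0)=1$. Using Lemma~\ref{lem:main}
for the separated indices and $\abs{\Delta_i}\le1$ for the $o(N)$ others,
we obtain
\begin{equation*}
  \bigl\lvert\wk(E_N)-(1-p)^N\bigr\rvert
  \le p\sum_{i=1}^N\abs{\Delta_i}
  \le Np\,\bigl(\delta_n+o(1)\bigr)\,.
\end{equation*}
Because $Np\to e^{-z}$, the right-hand side tends to zero and
$(1-p)^N\to\exp(-e^{-z})$. This proves \eqref{eq:gumbel}. \qed

\begin{remark}[Maxima without absolute values]
Drop the absolute values in the definitions of $A_i$ and $E_i$, and
replace $\log\pi$ by $\log(4\pi)$ in \eqref{eq:T}. Then $p=q(T)/2$ and
$Nq(T)\to2e^{-z}$, so again $Np\to e^{-z}$. Inequality~\eqref{eq:cross}
also holds when $T$ lies between $X_j$ and $X_j'$, and the subsequent
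bounds are unchanged. This proves the one-sided limit law
\cite[Theorem~3.3]{HM14} as well.
\end{remark}

\section{Examples: Repeated Elements and Blocks}
\label{sec:examples}

We first note that Theorem~\ref{thm:main} cannot allow any fixed positive
proportion of indices that are not separated.

\begin{example}[Repeated basis elements]
Fix $\theta\in(0,1]$, take an orthonormal basis of $\R^{I_n}$, and list
$\lfloor\theta n^d\rfloor$ of its elements twice. Then $B=2$ and
$N\sim(1+\theta)n^d$, and the proportion of indices that are not
separated tends to $2\theta/(1+\theta)$. The probability in
\eqref{eq:gumbel} equals $(1-q(T))^{n^d}$, which tends to
$\exp(-e^{-z}/(1+\theta))$.
\end{example}

Block thresholding leads to maxima of dependent $\chi^2$ variables with
several degrees of freedom, a case left aside in
\cite[Remark~2.4]{HM14}. When the block size does not grow with $n$, it
suffices to resample a subspace instead of a line. For operators,
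$\norm{\,\cdot\,}$ denotes the operator norm.

\begin{theorem}[Gumbel law for blocks of fixed size]
Fix an integer $m\ge1$. For every $n$, let $P_1,\dots,P_N$ be orthogonal
projections of rank $m$ in $\R^{I_n}$, where $N=N_n\to\infty$. Assume
that there are constants $B<\infty$ and $\rho\in(0,1)$, independent of
$n$, such that $\sum_j\norm{P_jv}^2\le B\norm{v}^2$ for all $v$, and such
that all but $o(N)$ indices $i$ satisfy
$\max_{j\neq i}\norm{P_jP_i}<\rho$. If $\eps_n$ has independent
$N(0,\sigma^2)$ entries, then for all $z\in\R$,
\begin{equation*}
  \wk\Bigl\{\max_j\frac{\norm{P_j\eps_n}^2}{\sigma^2}
  \le2\log N+(m-2)\log\log N-2\log\Gamma(m/2)+2z\Bigr\}
  \to\exp(-e^{-z})\,.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\sigma=1$, let $T$ be the square root of the threshold in the
statement, and put $X_j:=P_j\eps$. By l'H\^opital's rule, the
$\chi^2$ distribution with $m$ degrees of freedom satisfies
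\begin{equation*}
  q(t):=\wk\{\norm{X_j}>t\}
  \sim\frac{(t^2/2)^{m/2-1}e^{-t^2/2}}{\Gamma(m/2)}
  \qquad\text{as } t\to\infty\,.
\end{equation*}
Hence all three claims of Lemma~\ref{lem:tail} hold for this $q$ and $T$.

Given $i$, let $Y$ be a copy of $X_i$ independent of $\eps$, and set
$\eps':=\eps-X_i+Y$, $X_j':=P_j\eps'$ and $\kappa_j:=\norm{P_jP_i}$. As
before, $\eps'$ has the law of $\eps$ and is independent of $X_i$. The
identity $X_j'-X_j=P_jP_i(Y-X_i)$ gives \eqref{eq:cross} for Euclidean
norms. If $e_1,\dots,e_m$ is an orthonormal basis of the range of $P_i$,
then
\begin{equation*}
  \sum_j\kappa_j^2\le\sum_j\sum_{k=1}^m\norm{P_je_k}^2\le mB\,.
\end{equation*}
The proofs in Section~\ref{sec:evd} now apply word for word, with norms
in place of absolute values and $mB$ in place of $B$.
\end{proof}

\end{document}
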